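# Minimax Local Designs for Estimating Main Effects in Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Main effect curves of a black-box model are built from local slopes, whose accuracy depends on where the model is evaluated. For $p$ variables, ALE uses $2p$ evaluations per observation, while the recent A2D2E method uses all $2^p$ vertices of a hypercube. $D$-optimality cannot explain this cost, since fractions with $O(p)$ runs are equally $D$-optimal. We determine the minimax accuracy of $N$-run designs when the response is nonlinear and is observed through a surrogate with bounded error. Suppose that the Hessian is bounded and $N\gtrsim p^2$, and put $k=\min(\log N,p)$. Relative to ALE, the best error of a deterministic design is of order $k^{-1/4}$ with linear estimators and $k^{-1/2}$ with arbitrary ones. For randomized designs the orders are $p^{-1/4}$ and $(kp)^{-1/4}$. Hence the hypercube is rate-optimal among linear rules, and every deterministic linear rule that matches it needs $2^{\Omega(p)}$ runs. Yet a randomly signed fraction matches it with fewer than $4p$ runs. We obtain the corresponding rates for every higher order of smoothness, up to a power of $\log\log N$ in the deterministic case, and transfer them to whole effect curves.

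## 1 Introduction

A main effect curve summarizes how a fitted model responds to one of its inputs. When inputs are correlated, a standard choice is the accumulated local effect (ALE) curve [1], which averages local slopes within bins and adds up the results. Chang and Chang [2] observed that choosing where to evaluate the model for these slopes is a problem of experimental design. Their method, A2D2E, replaces the two-point differences of ALE by a full two-level factorial around each observation. They report gains over ALE that increase with the dimension.

Their argument for the factorial assumes a locally linear response and independent errors. Under these assumptions, a Hadamard fraction is equally efficient per run, and the exponential cost looks unnecessary. But the response is nonlinear, and the errors of a fitted surrogate are systematic. Indeed, the consistency theory in [2] assumes only a smooth response and a surrogate that is close to it in the uniform norm, and designs for nonlinear local models are left for future work. This leaves three questions. Does the hypercube improve on ALE under these weaker assumptions? Can a small fraction do as well? What is the best that any design can do?

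**Main contributions.** We answer all three for the problem formulated in Sec. 2. First, we show that for responses with bounded Hessian the hypercube improves on ALE by a factor of order $p^{1/4}$, and that no linear rule does better. Second, we prove that no deterministic design of polynomial size gains more than a power of $\log p$, even with adaptive runs and nonlinear estimation. In contrast, $p$ coin tosses let a fraction with fewer than $4p$ runs recover the whole gain. Both facts follow from our main result, Theorem 2, which gives the minimax rate as a function of the dimension, the number of runs and the smoothness. Finally, we extend the theory to random errors, to designs with limited randomness, and to whole effect curves.

### 1.1 Relation to Previous Work

DALE [3] uses exact gradients, so it needs a differentiable predictor. Heiß et al. [4] separate the sources of error in effect estimates, but do not optimize the design. Our problem is closer to gradient estimation in derivative-free optimization, where the standard error bounds for finite differences and interpolation are those of [5]. The rates for randomized designs rest on known ideas from that field, which we credit in Appendix A. To our knowledge, the deterministic lower bounds, the designs that match them, and the resulting exponential separation are new.

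## 2 Proposed Method

**Notations.** Let $p\ge2$, and fix an integer $s\ge2$. We write $|\cdot|$ for the Euclidean norm and
$$\|D^sf(x)\|=\sup\{|D^sf(x)[u_1,\dots,u_s]|:\ |u_1|=\dots=|u_s|=1\}.$$
The constants $c,C,C_0$ are positive and depend only on $s$, and $c,C$ may change from line to line. We write $a\wedge b=\min(a,b)$ and set
$$\theta=\frac{s-1}{s},\qquad p_*=p^{1/(s-1)}.$$

### 2.1 Effect Estimation as a Minimax Design Problem

Let $x_1,\dots,x_n\in[0,1]^p$ be the observations. For variable $d$, let $0=z_d^1<\dots<z_d^{K+1}=1$ be bin boundaries, and let $I_d^l$ index the observations in bin $l$. Given slope estimates $\hat\beta(x_i)\in\mathbb R^p$, the uncentred curve is
$$\hat g_d(z_d^{j+1})=\sum_{l\le j}\frac{z_d^{l+1}-z_d^l}{|I_d^l|}\sum_{i\in I_d^l}\hat\beta_d(x_i). \tag{1}$$
Let $g_d$ be the same expression with the exact slopes $\partial_df(x_i)$ of the response $f$. The difference between $g_d$ and the population ALE curve comes from sampling and binning, and does not involve the design. We therefore begin with the estimation of $\nabla f$ at one observation, which we move to the origin.

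**Assumption 1.** The response belongs to
$$\mathcal F=\{f\in C^s(\mathbb R^p):\ \sup_x\|D^sf(x)\|\le L\}.$$
The available model is a Borel function $\hat f$ with $\sup_x|\hat f(x)-f(x)|\le\eta$.

The case $s=2$ is a quantitative form of the assumptions in [2]. In every dimension, $\mathcal F$ contains all additive functions whose components have $s$-th derivative bounded by $L$. It also allows interactions. The surrogate need not be continuous.

**Definition 1 (Rules and risk).** An *$N$-run rule* evaluates $\hat f$ at no more than $N$ points, possibly adaptively, and returns $\hat\beta\in\mathbb R^p$. It is *randomized* if it may use random numbers independent of $(f,\hat f)$, and *deterministic* otherwise. It is *linear* if $\hat\beta=\sum_{i=1}^Nw_i\hat f(u_i)$, where the points $u_i$ and the vectors $w_i$ do not depend on $\hat f$. Its risk is the worst root mean squared error per variable,
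$$R=\sup_{f,\hat f}\Big(\frac1p\,\mathbb E|\hat\beta-\nabla f(0)|^2\Big)^{1/2},$$
where the supremum is over the pairs in Assumption 1.

The natural unit of risk is
$$R_0=L^{1/s}\eta^{\theta}.$$
For $s\in\{2,3\}$, a central difference with step $h$ has error at most $\eta/h+Lh^{s-1}$. Thus the two-point design of ALE, centred and optimally spaced, has risk at most $2R_0$. A2D2E with edge length $2h$ is the linear rule
$$\hat\beta=\frac1{2^ph}\sum_{\xi\in\{\pm1\}^p}\xi\,\hat f(h\xi). \tag{2}$$

### 2.2 A Randomly Signed Fraction

Let $M=2^{\lceil\log_2p\rceil}$. Let $H_1,\dots,H_M\in\{\pm1\}^p$ be the rows of a matrix made of $p$ columns of a Hadamard matrix of order $M$.

> **Algorithm 1.**
>
> 1. Draw $\xi$ uniformly from $\{\pm1\}^p$. Let $\xi^a$ be the coordinatewise product of $H_a$ and $\xi$.
> 2. At each observation $x_i$, compute
> $$\hat\beta(x_i)=\frac1{2Mh}\sum_{a=1}^M\xi^a\big\{\hat f(x_i+h\xi^a)-\hat f(x_i-h\xi^a)\big\}.$$
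> 3. Accumulate the slopes by (1).

The algorithm uses $2M<4p$ of the vertices in (2), and the same evaluations serve all $p$ curves. Randomly signed Hadamard directions have been used for gradient estimation before [6]. Step 1 has no effect on $D$-efficiency, but the next section shows that it changes the risk by a power of $p$.

## 3 Theoretical Results

We first compare the three designs just described, and then give the minimax rates over all designs. Proofs are in Appendix B.

**Theorem 1 (Accuracy of the hypercube).** *Let $s\in\{2,3\}$ and $h=(\eta/L)^{1/s}p^{-\theta/2}$. Both A2D2E and Algorithm 1 have risk at most $CR_0\,p^{-1/(2s)}$. Every rule whose runs lie on the coordinate axes, including ALE, has risk at least $R_0$.*

**Theorem 2 (Minimax rates).** *Let $N\ge3$ and $k=\min(\log N,p)$. For each class of rules, define $r(N,p)$ by the following table.*

| | Linear | Arbitrary |
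|---|---|---|
| Deterministic | $(k\wedge p_*)^{-\theta/2}$ | $\{k\,(k\wedge p_*)\}^{-\theta/2}$ |
| Randomized | $p_*^{-\theta/2}$ | $(k\,p_*)^{-\theta/2}$ |

*(a) Every $N$-run rule in the class has risk at least $cR_0\,r(N,p)$.*

*(b) If $N\ge C_0p^2$, some nonadaptive $N$-run rule in the class has risk at most $C\ell^\theta R_0\,r(N,p)$. Here $\ell=1$ if $s=2$ or the class is randomized, and $\ell=1+\log k$ otherwise.*

The two restrictions act separately. Linearity costs a factor $k^{\theta/2}$, and determinism costs a factor $\max(1,p_*/k)^{\theta/2}$. Since $p_*^{-\theta/2}=p^{-1/(2s)}$, Theorems 1 and 2 give the following at once.

**Corollary 1 (The cost of the hypercube is necessary).** *Let $s=2$, and tune A2D2E as in Theorem 1. Up to a constant, it is minimax among all linear rules, with any number of runs. A deterministic rule with $N\ge3$ runs whose risk is at most $A\ge1$ times that of A2D2E satisfies*
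$$\log N\ge cp/A^4\quad\text{if it is linear},\qquad \log N\ge c\sqrt p/A^2\quad\text{in general}.$$

By Theorem 2(b), both powers of $p$ are sharp. For $s=3$, A2D2E is again rate-optimal among linear rules, and the two thresholds for $\log N$ become $p^{1/2}$ and $p^{1/4}$, up to logarithmic factors. The lower bounds cover all fractional factorials, orthogonal arrays and spherical designs, whatever their strength.

The deterministic lower bounds come from the next lemma, which is the main new tool. Given any finite design, it constructs a smooth function that is small at every run but has a large gradient at every run.

**Lemma 1 (Hidden slopes).** *Let $X\subset\mathbb R^p$ be finite, let $\lambda\ge1+\log|X|$, and let $V\sim N(0,I_p)$. There are a seminorm $\|\cdot\|_X$ with $\mathbb E\|V\|_X^2\le C\lambda$ and functions $\phi_v(x)$, smooth in $(v,x)\in\mathbb R^p\times\mathbb R^p$, such that $\|D^s\phi_v\|\le C$ everywhere and, for all $x\in X$,*
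$$|\phi_v(x)|+|\nabla\phi_v(x)-v|^2\le C(\|v\|_X^2+\lambda),\qquad \operatorname{Var}\phi_V(x)\le C\lambda .$$

For a typical $v$ and $\lambda\ll p$, the gradient has length about $\sqrt p$. The values, however, are only of order $\lambda$, and their standard deviations are at most of order $\sqrt\lambda$. The first of these scales governs arbitrary rules, and the second governs linear ones.

The separation persists under the independent errors used to derive $D$-optimality. We can also say how much randomness is needed to avoid it.

**Theorem 3 (Random errors and limited randomness).** *Suppose that each evaluation has an additional independent error with mean zero and variance $\sigma^2$. Allow $\eta\ge0$, and put*
$$\bar\eta=\eta+\sigma\sqrt{p/N},\qquad \bar R_0=L^{1/s}\bar\eta^{\,\theta}.$$

*(a) The linear column of Theorem 2 holds with $\bar R_0$ in place of $R_0$.*

*(b) A linear rule with $N\ge3$ runs that tosses at most $B$ coins has risk at least*
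$$c\bar R_0\,\{(B+\log N)\wedge p_*\}^{-\theta/2}.$$
*For $s=2$ and $N\ge C_0p^2$, this order is attained.*

*(c) If $\eta=0$, the errors are Gaussian and $\log 3\le\log N\le cp_*$, then the deterministic linear lower bound holds for every estimator based on a fixed, nonadaptive design.*

For $s=2$, a linear rule therefore needs $B+\log N$ of order $p$ to be optimal. A2D2E meets this requirement with runs, and Algorithm 1 meets it with coins.

We now return to the curves, with error measured by
$$\mathcal E=\sup_{f,\hat f}\Big(\frac1{pK}\sum_{d=1}^p\sum_{j=1}^K\mathbb E\{\hat g_d(z_d^{j+1})-g_d(z_d^{j+1})\}^2\Big)^{1/2}.$$

**Corollary 2 (Main effect curves).** *(a) Suppose that $z_d^{l+1}-z_d^l\le\Gamma|I_d^l|/n$ for all bins. Using a rule of risk $R$ in (1) gives $\mathcal E\le\Gamma R$, whatever the dependence among the variables.*

*(b) Let $p\ge3$, $N\ge3$ and $x_i=\frac{i-1/2}{n}(1,\dots,1)$, with $K$ equal bins, where $K$ divides $n$. Every curve estimator that makes $nN$ evaluations, placed anywhere, has $\mathcal E\ge cR_0\,r(nN,p)$, where $r$ is the entry for its class.*

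When $n$ is at most a fixed power of $N$, the table thus gives the minimax rates for whole curves, in the worst case over data sets. Sharing runs among observations cannot improve them. The data in (b) are the limit of the high-dependence setting of [2].

**Limitations.** For $s\ge3$, the deterministic bounds differ by a factor of order at most $(\log\log N)^\theta$, which we have not removed. We have not determined the exact logarithmic factors when $N$ is close to $p$, nor the nonlinear rates when both kinds of error are present. The rates are worst-case, and smaller classes such as additive responses can be easier. Finally, the gain over ALE requires moving farther from the data. By Appendix B.4, a linear rule whose runs stay within distance $\rho$ of the observation has risk at least $\eta/(4\rho)$. The radius $h\sqrt p$ in Theorem 1 is therefore the smallest possible, up to a constant, for that accuracy.

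## 4 Conclusion

We determined how accurately local slopes, and hence main effect curves, can be recovered from an inexact black box with a given number of evaluations. The hypercube of A2D2E has an advantage that $D$-optimality does not detect and that no small deterministic fraction shares. Randomizing the signs of a fraction recovers this advantage with less than twice the evaluations of ALE. A useful next step would be to choose the spacing from the data when $\eta/L$ is unknown.

## Appendix A. Review of Gradient Estimation Literature

Designing against the bias of a local polynomial goes back to Box and Draper [7], and Wu [8] gave a minimax justification of randomization in comparative experiments. Plackett–Burman and factorial designs were applied to noisy gradients in [9], and spherical designs in [10]. For bounded errors and $s=2$, the standard finite-difference bound is of order $\sqrt{pL\eta}$ in the Euclidean norm [5, 11], which is $R_0$ per variable. Theorem 2 shows that this is optimal up to a factor $\sqrt{\log N}$ among deterministic rules.

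Random directions are known to reduce the dependence of the bias on the dimension [12, 13]. Sharp results for the associated optimization problems appear in [14, 15]. Our randomized upper bounds use the same concentration phenomenon. Our lower bound for arbitrary randomized rules uses the device of hiding a random direction below the error level, as in [16, 17].

The reduction of deterministic rules to functions that are small on the design is standard [18]. Smoothed functions of this kind prove the curse of dimensionality for integration in [19], and related obstacles to deterministic smoothing appear in [20]. The envelope in Lemma 1 is the classical Moreau regularization, whose dimension-free smoothing properties are exploited in [21]. The additional point here is that a further Gaussian smoothing changes its values at the design points by only $O(\log|X|)$, in any dimension.

## Appendix B. Technical Results

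Dividing $f$, $\hat f$ and the errors by $L$, we assume $L=1$. Write $\beta=\nabla f(0)$.

Let $T=\{-s,\dots,s\}$. Choose an odd function $\omega:T\to\mathbb R$ with
$$\sum_{t\in T}\omega(t)t^j=\mathbf 1\{j=1\},\qquad 0\le j\le s-1. \tag{3}$$
Differentiating the Lagrange interpolation formula at zero gives such weights. For $s\le3$ we take $\omega(\pm1)=\pm\frac12$ and $\omega=0$ elsewhere.

The contrast $y(z)=\sum_t\omega(t)\hat f(tz)$ costs at most $2s$ evaluations. Subtracting from $f$ its Taylor polynomial of degree $s-1$ and using (3), we get
$$y(z)=\langle\beta,z\rangle+G(z)+e(z), \tag{4}$$
where $|e(z)|\le C\eta$, the function $G$ is odd, and
$$\|D^jG(z)\|\le C|z|^{s-j},\qquad 0\le j\le s. \tag{5}$$

### B.1 Proof of Theorem 1

For any $s$, consider the rule
$$\hat\beta=\frac1{Mh}\sum_{a=1}^M\xi^a\,y(h\xi^a).$$
For $s\le3$ this is Algorithm 1. Since $M^{-1}\sum_a\xi^a(\xi^a)^\top=I_p$, Bessel's inequality gives
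$$|\hat\beta-\beta|^2\le\frac1{Mh^2}\sum_a\{G(h\xi^a)+e(h\xi^a)\}^2 .$$

Each $\xi^a$ is uniform on the cube, and $G(h\xi)$ has mean zero because $G$ is odd. Put $\rho=h\sqrt p$. By (5), changing the sign of $\xi_d$ changes $G(h\xi)$ by at most $2h|\partial_dG(h\xi)|+Ch^2\rho^{s-2}$. The Poincaré inequality on the cube yields
$$\mathbb EG(h\xi)^2\le Ch^2\rho^{2s-2}+Cph^4\rho^{2s-4}\le Ch^2\rho^{2s-2}.$$
Therefore
$$\mathbb E|\hat\beta-\beta|^2\le C\big(\rho^{2s-2}+p\eta^2/\rho^2\big).$$
The stated $h$ gives $\rho^s=\eta\sqrt p$, so the risk is at most $C\eta^\theta p^{-1/(2s)}$. The A2D2E estimator (2) is the average of Algorithm 1 over $\xi$, so Jensen's inequality gives it the same bound.

For the last claim, take $f_\pm(x)=\pm\eta\sum_d\sin(\eta^{-1/s}x_d)$. These functions belong to $\mathcal F$ and are bounded by $\eta$ on the axes. Both therefore have surrogates that vanish on the axes, and the rule cannot distinguish them. Their gradients are $\pm\eta^\theta(1,\dots,1)$, so $R\ge\eta^\theta$. ∎

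### B.2 Proof of Theorem 2(b)

Appendix B.1 covers randomized linear rules for every $s$. For the other classes, cover the $p$ variables by $\lceil p/b\rceil\le2p/b$ blocks of size exactly $b$, allowing overlap. In counting runs, we use that $N\ge C_0p^2$ implies $N/p\ge\sqrt{C_0N}$.

**Randomized arbitrary rules.** Take a $\frac12$-net of the unit sphere of each block, with at most $5^b$ points, and let $\mathcal A$ be the union of these nets. With $b=\lceil ck\rceil$ for small $c$, and $C_0$ large, we have $2s|\mathcal A|\le N$. Every $u\in\mathbb R^p$ has a block that carries at least a fraction $b/(2p)$ of $|u|^2$. Hence
$$\max_{a\in\mathcal A}|\langle a,u\rangle|\ge c\sqrt{k/p}\,|u|. \tag{6}$$

Draw a Haar orthogonal matrix $U$. Let $\hat\beta$ be the minimizer of smallest norm of $\max_a|y(\rho Ua)-\langle\hat\beta,\rho Ua\rangle|$. Comparing with $\beta$ and using (6),
$$|\hat\beta-\beta|\le\frac C\rho\sqrt{\frac pk}\,\Big(\eta+\max_a|G(\rho Ua)|\Big).$$
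On the unit sphere, $G(\rho\,\cdot)$ has mean zero and Lipschitz constant at most $C\rho^s$. Concentration on the sphere and a union bound give
$$\mathbb E\max_aG(\rho Ua)^2\le C\rho^{2s}\frac{\log(2|\mathcal A|)}p\le C\rho^{2s}\frac kp.$$
Choosing $\rho^s=\eta\sqrt{p/k}$ gives risk at most $C\eta^\theta(kp_*)^{-\theta/2}$.

**The deterministic design.** For an integer $1\le m\le p$, let $b=m^{s-1}\wedge p$, so that $m\le b$. In each block, evaluate $y$ on
$$\mathcal W=\{hz:\ z\in\mathbb Z^b,\ \|z\|_1\le sm\},$$
with the other variables held at zero. We have
$$|\mathcal W|\le\binom{2b+sm}{sm}\le(6b/m)^{sm}.$$
Thus $\log|\mathcal W|\le Cm$ if $s=2$, and $\log|\mathcal W|\le Cm(1+\log m)$ in general. For small $c$, every $m\le\lceil ck/\ell\rceil$ uses at most $N/2$ runs in total.

Call a vector $ht\mathbf e_j$ a *step*, where $t\in T$ and $\mathbf e_j$ is a coordinate vector of the block. Any sum of $m$ steps lies in $\mathcal W$. Suppose that $Z'$ is a sum of $m-1$ independent random steps, each with mean of norm at most $Ch/\sqrt b$. Then $|\mathbb EZ'|\le Ch\sqrt m$ and $\mathbb E|Z'-\mathbb EZ'|^2\le Ch^2m$. The bounded differences inequality and (5) give
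$$\mathbb E|\nabla G(Z')|\le C\,\mathbb E|Z'|^{s-1}\le C(h\sqrt m)^{s-1}. \tag{7}$$
Also, Taylor's formula and (3) give, uniformly in $z$ and $j$,
$$\frac1h\sum_t\omega(t)G(z+ht\mathbf e_j)=\partial_jG(z)+O(h^{s-1}). \tag{8}$$

**Deterministic linear rules.** Take $m=\lceil ck/\ell\rceil\wedge\lfloor p_*\rfloor$, so that $b=m^{s-1}$. Let $(t_l,J_l)$, $l\le m$, be independent and uniform on the product of $T$ and the block. Put
$$Z=h\sum_lt_l\mathbf e_{J_l},\qquad W_j=|T|\sum_l\omega(t_l)\mathbf 1\{J_l=j\},$$
and let $Z'$ be the sum of the first $m-1$ steps. Define
$$\hat\beta_j=\frac b{mh}\,\mathbb E[W_j\,y(Z)]=\frac1h\,\mathbb E\sum_t\omega(t)\,y(Z'+ht\mathbf e_j). \tag{9}$$
The expectations are finite weighted sums, so this rule is deterministic and linear.

We apply (9) to the three terms of (4). The linear term gives $\beta_j$ exactly. By (7) and (8), the contribution of $G$ has Euclidean norm at most $C\sqrt b\,h^{s-1}$ on the block. The $W_j$ are orthogonal and satisfy $\mathbb EW_j^2\le Cm/b$, so by Bessel's inequality the contribution of $e$ has norm at most $C\sqrt{b/m}\,\eta/h$.

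Take each coordinate from one block containing it. Summing squared errors over blocks gives
$$R\le C\Big(h^{s-1}+\frac\eta{h\sqrt m}\Big).$$
With $h^s=\eta/\sqrt m$, this is at most $C\eta^\theta m^{-\theta/2}$, which implies the claim.

**Deterministic arbitrary rules.** Take $m=\lceil ck/\ell\rceil$. Return $\nabla\tilde f(0)$ for any $\tilde f\in\mathcal F$ that is within $\eta$ of all observed values. By considering $(f-\tilde f)/2$, it suffices to bound $\beta$ when $\psi=\langle\beta,\cdot\rangle+G$ satisfies $|\psi|\le C\eta$ on each $\mathcal W$.

Fix a block, let $\beta'$ be the restriction of $\beta$ to it, and suppose that $\beta'\ne0$. Put $u=\beta'/|\beta'|$, $a=1/\max|\omega|$ and $S=|T|(\|u\|_1+\sqrt b)$, so that $S$ is of order $\sqrt b$. Define two probability laws for a step by
$$\mu_\pm(t,j)=\frac{|u_j|+b^{-1/2}\pm a\,u_j\,\omega(t)}S.$$
The mean steps are $\pm ahu/S$, so (7) applies to any combination of steps from these laws.

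Start with a sum of $m$ independent steps from $\mu_-$, and replace them one at a time by steps from $\mu_+$. By (8), each replacement changes the expectation of $\psi$ by
$$\frac{2a}S\sum_ju_j\,\mathbb E\sum_t\omega(t)\psi(Z'+ht\mathbf e_j)
=\frac{2ah}S\Big\{|\beta'|+\langle u,\mathbb E\nabla G(Z')\rangle+O(\sqrt b\,h^{s-1})\Big\}.$$
The $m$ changes add up to at most $C\eta$. Using (7) and $b\le m^{s-1}$, we obtain
$$\frac{|\beta'|}{\sqrt b}\le C\Big(\frac\eta{mh}+\frac{(h\sqrt m)^{s-1}}{\sqrt b}\Big).$$
Balancing the two terms and summing over blocks gives
$$R\le C\eta^\theta m^{-\theta/2}b^{-1/(2s)}=C\eta^\theta\{m(m\wedge p_*)\}^{-\theta/2}.$$
Since $m\ge ck/\ell$, the claim follows. ∎

### B.3 Proof of Lemma 1

Define
$$\|v\|_X=\max_{x\ne x'\in X}\frac{\langle v,x'-x\rangle}{|x'-x|},$$
with value zero if $X$ is a single point. Then $\|V\|_X$ is a maximum of at most $|X|^2$ standard normal variables, so $\mathbb E\|V\|_X^2\le C\lambda$.

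Let
$$A(u)=\max_{x\in X}\Big\{\langle x,u\rangle-\frac{|x|^2}2\Big\},\qquad
F(w)=\min_u\Big\{A(u)+\frac{|w-u|^2}2\Big\},\qquad
\Psi(w)=\mathbb EF(w+V).$$

**Derivatives.** As the Moreau envelope of a convex function, $F$ is convex with 1-Lipschitz gradient. The same holds for $\Psi$. If $\gamma$ is the standard Gaussian density and $u_1,\dots,u_s$ are unit vectors, then
$$D^s\Psi[u_1,\dots,u_s]=D^2F[u_1,u_2]*\partial_{u_3}\cdots\partial_{u_s}\gamma .$$
The first factor is bounded by one almost everywhere. The $L^1$ norm of the second is bounded in terms of $s$ alone, because $\gamma$ factorizes over the span of $u_3,\dots,u_s$ and its orthogonal complement. Hence $\|D^s\Psi\|\le C$.

**Values at the design.** Fix $x\in X$. For every $v$,
$$A(x+v)=\frac{|x|^2}2+\langle x,v\rangle+\max_{x'\in X}\Big\{\langle x'-x,v\rangle-\frac{|x'-x|^2}2\Big\},$$
and the last maximum is at most $\|v\|_X^2/2$. To bound $F(2x+v)$ from above, take $u=x+v$ in its definition. To bound it from below, use $A(u)\ge\langle x,u\rangle-|x|^2/2$. This gives
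$$0\le F(2x+v)-|x|^2-\langle x,v\rangle\le\tfrac12\|v\|_X^2 .$$

Put $B_x(v)=\Psi(2x+v)-|x|^2-\langle x,v\rangle$. Replacing $v$ by $v+V$ and taking expectations,
$$0\le B_x(v)\le\|v\|_X^2+C\lambda. \tag{10}$$
Since $B_x$ is nonnegative with 1-Lipschitz gradient, we also have $0\le B_x(v-\nabla B_x(v))\le B_x(v)-\frac12|\nabla B_x(v)|^2$. Thus
$$|\nabla B_x(v)|^2\le2B_x(v). \tag{11}$$

**The function.** For all $x\in\mathbb R^p$, set
$$\phi_v(x)=\langle v,x\rangle-\Psi(2x+v)+\Psi(2x).$$
Because $s\ge2$, we have $\|D^s\phi_v\|\le C$ regardless of the size of $v$. For $x\in X$,
$$\phi_v(x)=B_x(0)-B_x(v),\qquad \nabla\phi_v(x)=v-2\nabla B_x(v)+2\nabla B_x(0).$$
The first inequality of the lemma now follows from (10) and (11). Finally, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\phi_V(x)\le\mathbb E|\nabla B_x(V)|^2\le2\,\mathbb EB_x(V)\le C\lambda. \qquad∎$$

### B.4 A Lower Bound for Linear Rules

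We work in the setting of Theorem 3, which includes that of Theorem 2 by taking $\sigma=0$. We may assume that $\bar\eta>0$.

**Lemma 2.** *Consider a linear $N$-run rule with risk $R$. Let $(\varepsilon,\phi)$ be a random pair, independent of the rule, with $\varepsilon$ uniform on $\{\pm1\}^p$ and $\phi\in\mathcal F$. Suppose that $\nabla\phi(0)$ is integrable, that*
$$\mathbb E\langle\varepsilon,\nabla\phi(0)\rangle\ge\alpha p,$$
*and that $\operatorname{Var}\phi(x)\le\bar\eta^2$ at every point that the rule can use. Then $R\ge\alpha/4$.*

*Proof.* Assume $R<\infty$, and write $\Lambda\psi=\sum_iw_i\psi(u_i)$. Removing the centred random errors can only reduce the mean squared error. Taking $\hat f=f=\phi$ therefore gives $\mathbb E|\Lambda\phi-\nabla\phi(0)|\le\sqrt p\,R$, and so
$$Q:=\mathbb E\langle\varepsilon,\Lambda\phi\rangle\ge(\alpha-R)p.$$
Put $a(x)=\mathbb E[\varepsilon\,\phi(x)]$ at the points that the rule can use, and $a(x)=0$ elsewhere. Then $Q=\mathbb E\sum_i\langle w_i,a(u_i)\rangle$, and $|a(x)|\le\bar\eta$ by Bessel's inequality. We bound $Q$ in two ways.

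First, the polytope $\{\mathbb E[\varepsilon\,q(\varepsilon)]:|q|\le1\}$ has support function $u\mapsto\mathbb E|\langle\varepsilon,u\rangle|$. By Khinchin's inequality, it contains the ball of radius $1/\sqrt2$. Hence there are functions $q_\varepsilon(x)$ with
$$|q_\varepsilon(x)|\le\eta,\qquad \mathbb E[\varepsilon\,q_\varepsilon(x)]=\frac{\eta\,a(x)}{\sqrt2\,\bar\eta}.$$
They can be chosen Borel by triangulating the polytope. Each $q_\varepsilon$ is a surrogate for $f=0$, so
$$\frac{\eta\,Q}{\sqrt2\,\bar\eta}=\mathbb E\langle\varepsilon,\Lambda q_\varepsilon\rangle\le pR .$$

Second, $f=\hat f=0$ gives $\sigma^2\,\mathbb E\sum_i|w_i|^2\le pR^2$. By Cauchy–Schwarz, $\sigma\sqrt{p/N}\,Q\le\bar\eta\,pR$.

Together, these bounds give $Q\le(1+\sqrt2)pR$. Hence $\alpha\le(2+\sqrt2)R$. ∎

If all runs lie within distance $\rho$ of the origin, we can take $\phi(x)=(\eta/\rho)\langle\varepsilon,x\rangle$. This gives the bound $R\ge\eta/(4\rho)$ quoted in Sec. 3.

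### B.5 Proof of Theorem 2(a) and the Lower Bounds in Theorem 3(a,b)

**Randomized rules.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For uniform signs $\varepsilon$, let
$$\phi(x)=\alpha\langle\varepsilon,x\rangle\,\chi(|x|^2/\rho^2),\qquad \alpha=c\rho^{s-1}/\sqrt p .$$
The product and chain rules show that $\phi\in\mathcal F$ for small $c$. We have $\nabla\phi(0)=\alpha\varepsilon$ and $\operatorname{Var}\phi(x)\le\alpha^2\rho^2$ for all $x$.

For linear rules, take $\rho^s=\bar\eta\sqrt p$. Lemma 2 gives $R\ge c\bar\eta^{\,\theta}p_*^{-\theta/2}$.

For arbitrary rules, let $\hat f$ be zero where $|\phi|\le\eta$ and equal to $\phi$ elsewhere. Fix the random numbers of the rule. Let $u_1,\dots,u_N$ be its runs and $\hat\beta^0$ its output when all answers are zero. By Hoeffding's inequality and the bound $|\phi|\le\alpha\rho\sqrt p$, with probability at least $\frac12$,
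$$\max_i|\phi(u_i)|\le\alpha\rho\sqrt{2\log(4N)\wedge p}\le C\alpha\rho\sqrt k .$$
Take $\rho^s=c\eta\sqrt{p/k}$, so that the right side is at most $\eta$. The event $\{\max_i|\phi(u_i)|\le\eta\}$ is invariant under $\varepsilon\mapsto-\varepsilon$, and on this event the rule returns $\hat\beta^0$. Its squared error, averaged over $\varepsilon$, is therefore at least $\alpha^2p/2$. Averaging over the random numbers gives
$$R\ge\alpha/\sqrt2\ge c\eta^\theta(kp_*)^{-\theta/2}.$$

**Deterministic arbitrary rules.** Let $X$ consist of the origin and the runs made when all answers are zero. Put $\lambda=1+\log(N+1)$, and let $c_1$ be a small constant. If $\lambda>c_1p$, then $k\wedge p_*$ is of order $p_*$, and the randomized bound is already sufficient.

Suppose that $\lambda\le c_1p$, so that $\lambda\le Ck$. The Paley–Zygmund inequality gives $\mathbb P(|V|^2\ge p/2)\ge1/12$. With Markov's inequality, this shows that some $v$ has $|v|^2\ge p/2$ and $\|v\|_X^2\le C\lambda$. Using Lemma 1, set
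$$f_\pm(x)=\pm c\rho^s\phi_v(x/\rho),\qquad \rho^s=\eta/\lambda,$$
where $\phi_v$ is constructed for the set $X/\rho$. This set has the same seminorm as $X$.

For small $c$, both functions belong to $\mathcal F$ and are bounded by $\eta$ on $X$. Both have surrogates that vanish on $X$, so the rule returns the same output for them. If $c_1$ is small enough,
$$|\nabla f_\pm(0)|\ge c\rho^{s-1}\big(\sqrt{p/2}-C\sqrt\lambda\big)\ge c\rho^{s-1}\sqrt p .$$
Hence $R\ge c\eta^\theta k^{-\theta}$. The larger of this bound and the randomized one is the entry in the table.

**Linear rules with at most $B$ coins.** Let $X$ consist of the origin and all points that the rule can use. Put $\lambda=1+\log(2^BN+1)$, which is of order $B+\log N$. If $\lambda>c_1p$, the randomized bound again suffices. Otherwise, construct $\phi_v$ for $X/\rho$ and put
$$\phi(x)=c\rho^s\phi_V(x/\rho),\qquad \rho^s=\bar\eta/\sqrt\lambda,\qquad \varepsilon_d=\operatorname{sign}V_d. \tag{12}$$
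For small $c$, Lemma 1 gives $\phi\in\mathcal F$ and $\operatorname{Var}\phi(x)\le\bar\eta^2$ on $X$. It also gives
$$\mathbb E\langle\varepsilon,\nabla\phi(0)\rangle\ge c\rho^{s-1}\big(p\sqrt{2/\pi}-C\sqrt{p\lambda}\big)\ge c\rho^{s-1}p .$$
By Lemma 2, $R\ge c\bar\eta^{\,\theta}\lambda^{-\theta/2}$. Combined with the randomized bound, this proves the lower bound in Theorem 3(b). The case $B=0$ is the deterministic linear entry in Theorems 2 and 3(a). ∎

### B.6 Completion of the Proof of Theorem 3

**Upper bounds in (a).** Consider a realization of a linear rule with at most $N/2$ distinct points. Let $w_i$ be their weights, and put $A=\max_{|q_i|\le1}|\sum_iw_iq_i|$. By Khinchin's inequality,
$$\sum_i|w_i|\le\sqrt2\,\mathbb E\sum_i|\langle w_i,\varepsilon\rangle|\le\sqrt{2p}\,A .$$
Evaluate point $i$ a total of $\lceil N|w_i|/(2\sum_j|w_j|)\rceil$ times and average the answers. This uses at most $N$ runs. The random errors add at most
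$$\frac{2\sigma^2}N\Big(\sum_i|w_i|\Big)^2\le\frac{4\sigma^2p}NA^2$$
to the mean squared Euclidean error.

In both linear constructions, the surrogate contribution was controlled by an upper bound on $\eta A$, obtained from Bessel's inequality. The same calculations therefore apply with $\bar\eta$ in place of $\eta$.

**Upper bound in (b).** Let $s=2$. If $B\le\log N$, use the deterministic rule. Otherwise, apply Algorithm 1 separately in blocks of size $b=B\wedge p$, with the same $b$ signs in every block. This uses at most $8p$ distinct points. By Appendix B.1 and the replication just described, its risk is at most $C\bar\eta^{1/2}b^{-1/4}$.

**Part (c).** Use the random function (12) with $B=0$. Write $a$ for the factor $c\rho^{s-1}$ there, so that $\nabla\phi(0)=a\nabla\phi_V(0)$. Let $Y$ be the vector of answers. The Gaussian channel bound gives
$$I(V;Y)\le\sum_{i=1}^N\frac{\operatorname{Var}\phi(u_i)}{2\sigma^2}\le\frac p2 .$$
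By the Gaussian rate–distortion bound, every estimator $\hat V$ satisfies
$$\mathbb E|\hat V-V|^2\ge p\exp\{-2I(V;Y)/p\}\ge p\exp(-1).$$
Apply this to $\hat V=\hat\beta/a$. Since $\mathbb E|\nabla\phi_V(0)-V|^2\le C\lambda$, we get
$$R\ge a\big\{\exp(-\tfrac12)-C\sqrt{\lambda/p}\big\}\ge c\bar\eta^{\,\theta}k^{-\theta/2}$$
when $\log N\le cp_*$. ∎

### B.7 Proof of Corollary 2

For (a), formula (1) gives
$$\max_j|\hat g_d(z_d^{j+1})-g_d(z_d^{j+1})|\le\frac\Gamma n\sum_{i=1}^n|\hat\beta_d(x_i)-\partial_df(x_i)|.$$
Minkowski's inequality yields $\mathcal E\le\Gamma R$. No independence between observations is used, so a single draw of the signs suffices.

For (b), let $P$ be the orthogonal projection onto $E=(1,\dots,1)^\perp$. Take any pair $(\psi,\hat\psi)$ satisfying Assumption 1 on $E$. Then $(\psi\circ P,\hat\psi\circ P)$ satisfies it on $\mathbb R^p$. The gradient of $\psi\circ P$ equals $\beta=\nabla\psi(0)$ along the whole diagonal. Hence $g_d(j/K)=\beta_d\,j/K$, which is also the population ALE curve for the uniform distribution on the diagonal.

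Given any curve estimator, regress each estimated curve on $(j/K)_{j\le K}$ without an intercept, and project the vector of fitted slopes onto $E$. The result is an $nN$-run rule in dimension $p-1$, of the same class as the curve estimator. Since $K^{-1}\sum_j(j/K)^2\ge\frac13$, its risk is at most $\sqrt{3p/(p-1)}\,\mathcal E$. Theorem 2(a) completes the proof. ∎
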